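# The Statistical Limit of Arbitrage with Unknown Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the Sharpe ratio that arbitrageurs can secure in an approximate factor model when both the alphas and a large, unstructured residual covariance matrix are unknown. The limit has a closed form and depends on the covariance matrix only through the sum of squared residual correlations. No strategy exceeds it when the eigenvectors are generic. One feasible strategy attains it for every admissible correlation matrix and every admissible prior on alphas. The result yields a sharp counterpart, under learning, of the Chamberlain–Rothschild pricing bound. Unknown correlation shelters the Gaussian component of mispricing and none of the remainder. The posterior-mean portfolio, which is optimal when residuals are uncorrelated, can have a vanishing Sharpe ratio while the feasible optimum diverges.

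**Keywords:** Arbitrage Pricing Theory, Approximate Factor Structure, Covariance Uncertainty, Rare and Weak Alphas, Empirical Bayes, Minimax Portfolio Choice

## 1 Introduction

Arbitrage pricing theory (APT) was built in two steps. Ross (1976) bounded pricing errors when residual returns are uncorrelated. Chamberlain and Rothschild (1983) then allowed the residuals to be correlated, which made the theory applicable to actual markets. Both steps assume that arbitrageurs know the distribution of returns.

Da, Nagel, and Xiu (2024), henceforth DNX, redo the first step for arbitrageurs who must learn $N$ alphas from $T\ll N$ observations. They find the best feasible Sharpe ratio and attain it by holding each asset in proportion to the posterior mean of its alpha. Their residual covariance matrix is diagonal. They expect a large non-sparse matrix to widen the gap between feasible and infeasible Sharpe ratios, but leave that case open. This paper takes the second step.

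Estimating the covariance matrix first does not solve the problem. There are far more correlations than data points, and correlations too small to detect still matter collectively. With 4,000 stocks and 60 months, a sample correlation has a standard error of about 0.13. Yet true correlations of typical size 0.03 multiply by 4.6 the variance of a portfolio whose weights are estimation noise. The reason is that past and future noise share a covariance matrix, so estimation error leans toward the riskiest directions.

Our main result is a formula. Let $\nu$ be the cross-sectional variance of the true alphas on the scale of t-statistics. Let $m$ be the minimum mean-squared error of predicting such an alpha from its own t-statistic, and let $R$ be the residual correlation matrix. The limit of the squared Sharpe ratio is

$$
\frac NT\Big(\nu-\frac{m}{1-\tau m}\Big),\qquad \tau=1-\frac{N}{\operatorname{tr}(R^2)} .
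$$

The DNX bound is the case $\tau=0$. For every admissible spectrum, no strategy does better when the eigenvectors are drawn at random. Conversely, one polynomial-time strategy does at least this well for every admissible $R$, without knowing $R$ or the prior. The formula is therefore both the generic value and the minimax value of statistical arbitrage. We impose no sparsity on $R$, and its eigenvalues may diverge at a small polynomial rate.

Three economic conclusions follow. First, if feasible Sharpe ratios cannot exceed $\bar S$, the squared standardized pricing errors sum to at most about $\bar S\sqrt{\operatorname{tr}(R^2)/T}$, and this bound is sharp. Second, optimal portfolios no longer follow posterior means. They can short assets with positive expected alphas in order to cancel the estimation noise held elsewhere. Third, ignorance of correlations alone can separate a vanishing Sharpe ratio from an exploding one, even with bounded eigenvalues.

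Our analysis relates to work on portfolio choice under parameter uncertainty. Kan and Zhou (2007), Ledoit and Wolf (2017), Didisheim et al. (2023), and Lu et al. (2024) study particular families of shrinkage rules. Pav (2014) gives a Cramér–Rao bound on portfolio quality, and Chen, Kelly, and Malamud (2025) bound the error of linear predictors. Fan et al. (2013) estimate residual covariance matrices under sparsity. Chang et al. (2026) treat minimum-variance portfolios with $N\gg T$ and leave the mean-variance problem open. In classification, Bickel and Levina (2004) and Dobriban and Wager (2018) analyze the linear rule that ignores correlation. The first term of our decomposition (7) matches the latter's formula for that rule. To our knowledge, the optimum over all strategies, with a nonparametric prior and unknown dense correlation, was not known.

We also build on empirical Bayes methods (Robbins, 1956; Zhang, 1997; Jiang and Zhang, 2009). Efron (2010) shows that the root-mean-square correlation governs the accuracy of summaries of many z-values. Han and Zhang (2026) and Chen, Deb, and Ignatiadis (2026) show that marginal posterior means can be learned from correlated observations. We find that these posterior means are the wrong target for an investor. As $\tau\to1$, the right target becomes the divergence-free denoiser that Ma and Ping (2017) use in compressed sensing.

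Section 2 sets up the model, states the upper bound, constructs the strategy that attains it, and derives the pricing implications. Section 3 concludes. The appendices contain all proofs.

## 2 Main Theoretical Results

### 2.1 Approximate Factor Model Setup

Excess returns on $N$ assets follow

$$
r_t=\alpha+\beta\gamma+\beta v_t+u_t,\qquad t=1,\dots,T. \tag{1}
$$

The $N\times K$ exposure matrix $\beta$ is observed, and $K$ is fixed. The vector $\gamma$ contains risk premia and $v_t$ contains factor innovations. We write the covariance matrix of $u_t$ as $\Sigma_u=DRD$, where $D=\operatorname{diag}(\sigma_i)$ and $R$ is a correlation matrix. For any matrix $X$, $\mathbb P_X$ is the orthogonal projection onto its columns and $\mathbb M_X=\mathbb I-\mathbb P_X$.

Fix $d\in(0,1/4]$ and let $2\le L=L_N\le N^{c_0d}$, where $c_0>0$ is a sufficiently small absolute constant.

**Assumption 1.** *For all large $N$:*

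*(a) $N^{1/2+d}\le T\le N^{1-d}$.*

*(b) The volatilities $\sigma_i$ and the eigenvalues of $R$ lie in $[1/L,L]$.*

*(c) $\max_{i,k}|\beta_{ik}|\le L$ and $\lambda_{\min}(\beta^\intercal\beta)\ge N/L$.*

*(d) The standardized alphas $\theta_i=\sqrt T\alpha_i/\sigma_i$ are i.i.d. from a prior $G$. It has mean zero, variance $\nu\le L$, and support in $[-b,b]$, where $b=N^{-d}\sqrt T$.*

*(e) The $u_t$ are i.i.d. $\mathcal N(0,\Sigma_u)$. The collections $(\theta_i)$, $(u_t)$, and $(v_t)$ are independent.*

All parameters, including $G$, may change with $N$, so alphas may be rare and weak. Our results hold along every admissible sequence and are therefore uniform.

Condition (a) is the regime of DNX's Theorem 3. Condition (b) replaces their $R=\mathbb I$, and a constant $L$ gives the bounded eigenvalues of Chamberlain and Rothschild (1983). Condition (d) restricts the size of alphas somewhat more than DNX do, but does not require their symmetry assumption.

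### 2.2 Arbitrageurs' Objective and Information

A strategy is a vector $w$ with $w^\intercal\beta=0$. It is *feasible* if it is a function of $\beta$ and $r_1,\dots,r_T$. Following DNX, we evaluate it at the true parameters:

$$
U(w)=w^\intercal\alpha-\frac\kappa2w^\intercal\Sigma_uw,\qquad S(w)=\frac{w^\intercal\alpha}{\sqrt{w^\intercal\Sigma_uw}} .
$$

Risk aversion $\kappa>0$ is fixed, and $S(0)=0$. Optimizing over the scale of $w$ shows that

$$
U(w)\le S(w)_+^2/(2\kappa). \tag{2}
$$

### 2.3 Feasible Sharpe Ratio Bound

Consider the scalar experiment $z=\theta+\xi$, with $\theta\sim G$ and $\xi\sim\mathcal N(0,1)$ independent. Let

$$
\psi(z)=\mathrm E(\theta|z),\qquad m=\mathrm E(\theta-\psi(z))^2,\qquad q=\mathrm E\psi(z)^2=\nu-m .
$$

We measure residual correlation by

$$
\chi(R)=\frac1N\sum_{i\ne j}R_{ij}^2=\frac{\operatorname{tr}(R^2)}N-1 .
$$

For $\chi\ge0$, define

$$
\tau=\frac{\chi}{1+\chi},\qquad J=\nu-\frac m{1-\tau m},\qquad S_\chi=\sqrt{NJ/T}. \tag{3}
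$$

Then $S_0=\sqrt{Nq/T}$ is the quantity $S^{\mathrm{OPT}}$ of DNX.

**Definition 1.** *Let $D_0$ and $\Lambda$ be diagonal matrices with entries in $[2/L,L/2]$ and $\operatorname{tr}\Lambda=N$. The randomly oriented economy with spectrum $\Lambda$ has*

$$
\Sigma_u=D_0\,O\Lambda O^\intercal D_0,
$$

*where $O$ is uniform on the orthogonal group. Conditions (a) and (c)–(e) hold given $O$, and $\theta$ and $(v_t)$ are independent of $O$. In this economy we set $\chi=\operatorname{tr}(\Lambda^2)/N-1$.*

With probability approaching one, the realized $\Sigma_u$ satisfies condition (b) and $\chi(R)=\chi+o(1)$; see (A.9).

**Theorem 1.** *Consider a randomly oriented economy. Let $w$ be any strategy based on $(r_t,v_t)_{t\le T}$ and on knowledge of $\beta$, $\gamma$, $G$, $D_0$, and $\Lambda$. Then*

$$
S(w)\le S_\chi+o_{\mathrm P}(1+S_\chi),\qquad U(w)\le\frac{S_\chi^2}{2\kappa}+o_{\mathrm P}(1+S_\chi^2). \tag{4}
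$$

The theorem places no restriction on the form of the strategy. It covers every method of covariance estimation and every way of using the estimate to learn about alphas.

### 2.4 Correction for Exposure to Estimation Noise

The next result identifies the trading rule behind (3). Define

$$
f(z)=\frac{\psi(z)-\tau mz}{1-\tau m},\qquad a=\frac{(1-\tau)m}{1-\tau m},\qquad \bar m=\frac\nu{1+\nu}. \tag{5}
$$

**Proposition 1.** *We have $\mathrm E(\xi f(z))=a$, $f(z)=\mathrm E(\theta-\chi a\xi\,|\,z)$, and*

$$
J=\mathrm E(\theta f)=\mathrm Ef^2+\chi a^2=\max_h\big\{2\mathrm E(\theta h)-\mathrm Eh^2-\chi(\mathrm E\xi h)^2\big\}, \tag{6}
$$

*where the maximum is over square-integrable functions of $z$ and is attained at $f$. Moreover, $q/(1+\chi)\le J\le q$ and*

$$
J=\frac{\nu^2}{1+\nu+\chi}+\frac{\bar m-m}{(1-\tau m)(1-\tau\bar m)}. \tag{7}
$$

Equation (6) shows that unknown correlation acts as a charge on a single exposure: the covariance between portfolio weights and estimation noise. The optimal rule lowers this exposure by subtracting a multiple of the raw t-statistic from the posterior mean. When alphas are rare, $\psi$ can be nearly flat around zero. Assets with moderately positive t-statistics are then sold short, because they supply offsetting noise at little cost in alpha.

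Equation (7) separates two kinds of mispricing. The quantity $\bar m$ is the error of the best linear predictor, so $m\le\bar m$, with equality for a Gaussian prior. The first term is thus the value of Gaussian mispricing with variance $\nu$, and it vanishes as $\chi$ grows. The second term is the value of departures from Gaussianity. It is at least $\bar m-m$ for every $\chi$.

### 2.5 Constructing the Optimal Arbitrage Portfolio

Applying $f$ asset by asset suffices when all correlations are small. Large correlations also link the nonlinear parts of different positions, and Step S3 below hedges this risk. We write $X^{\circ k}$ for the entrywise $k$th power of a matrix $X$.

**Algorithm 1** (Arbitrage portfolio under unknown correlation).

*Inputs:* $r_1,\dots,r_T$ and $\beta$.

**S1.** Multiply $\mathbb M_\beta(r_1,\dots,r_T)$ on the right by a fixed orthogonal matrix with first column $T^{-1/2}(1,\dots,1)^\intercal$. Call the resulting columns $y_0,\dots,y_{T-1}$. Write the average of $y_ty_t^\intercal$ over $1\le t\le T/2$ as $\widehat D\widehat R\widehat D$, with $\widehat D=\operatorname{diag}(\widehat\sigma_i)$ and $\widehat R$ a correlation matrix. Set

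$$
\widehat z=\widehat D^{-1}y_0,\qquad \widehat\chi=\frac1N\Big(\operatorname*{avg}_{t>T/2}(\widehat z^\intercal\widehat D^{-1}y_t)^2-\|\widehat z\|^2\Big)_+,\qquad \widehat\tau=\frac{\widehat\chi}{1+\widehat\chi}.
$$

**S2.** With $\lambda=2\sqrt{\log N}$, set

$$
\widehat p(y)=\frac1N\sum_i\frac{\sin(\lambda(y-\widehat z_i))}{\pi(y-\widehat z_i)},\qquad \widehat\psi_i=\widehat z_i+\Big[\frac{\widehat p'(\widehat z_i)}{\widehat p(\widehat z_i)}\Big]_{-\lambda}^{\lambda},\qquad \widehat m=\Big[\frac{\widehat\psi^\intercal(\widehat z-\widehat\psi)}N\Big]_0^1 .
$$

Brackets denote clipping. The ratio is set to zero if $\widehat p(\widehat z_i)\le0$.

**S3.** Let $n=\lfloor\sqrt T\rfloor$. Split the indices $t>T/2$ into $2n$ blocks of nearly equal size, and let $Y_l$ be the average of $\widehat D^{-1}(y_ty_t^\intercal+\mathbb P_\beta)\widehat D^{-1}$ over block $l$. For $j=1,\dots,n$:

- form probabilities $\pi_{jk}\propto\exp(n^{-1/2}\sum_{j'<j}F_{j'k})$ on $k=2,\dots,N$;
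- find orthonormal eigenvectors $\phi_1,\dots,\phi_N$ of $C_j=\sum_k\pi_{jk}\widehat R^{\circ k}$;
- set $B_j=\sum_i(\phi_i^\intercal Y_{2j-1}\phi_i)^{-1/2}\phi_i\phi_i^\intercal$ and $F_{jk}=\operatorname{tr}(Y_{2j}B_j\widehat R^{\circ k}B_j)/N$.

Let $B=n^{-1}\sum_jB_j$.

**S4.** Set

$$
\widehat x=\frac{(1-\widehat\tau)\widehat m\,\widehat z+B(\widehat\psi-\widehat m\,\widehat z)}{1-\widehat\tau\widehat m},\qquad \widehat w=\frac1{\kappa\sqrt T}\,\mathbb M_\beta\widehat D^{-1}\widehat x .
$$

*Output:* $\widehat w$.

Step S2 applies Tweedie's formula with the Fourier kernel of Zhang (1997). Step S3 combines sample-split eigenvalue estimation (Lam, 2016) with multiplicative weights (Freund and Schapire, 1999). If $\max_{i\neq j}|R_{ij}|\le N^{-d/4}$, one may skip S3 and take $B=\mathbb I$. Then $\widehat x$ is simply the sample version of $f$.

**Theorem 2.** *Suppose Assumption 1 holds, with an arbitrary correlation matrix $R$ satisfying (b), and let $\chi=\chi(R)$. Then*

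$$
U(\widehat w)\ge\frac{S_\chi^2}{2\kappa}-o_{\mathrm P}(1+S_\chi^2),\qquad S(\widehat w)_+\ge S_\chi-o_{\mathrm P}(1+S_\chi).
$$

**Corollary 1.** *(a) In every randomly oriented economy, $\widehat w$ attains the utility bound in (4). It is thus uniformly optimal across priors and spectra.*

*(b) Fix $G$, $D_0$, $\Lambda$, and a feasible strategy $w$. There are nonrandom matrices $\Sigma_u$ that satisfy Assumption 1(b), have $\chi(R)=\operatorname{tr}(\Lambda^2)/N-1+o(1)$, and under which (4) holds. Hence no strategy improves on the guarantee of Theorem 2.*

A structured $R$, such as a sparse one, may be learnable and allow a higher Sharpe ratio. Theorem 2 shows that no structure forces a lower one.

### 2.6 The Arbitrage Pricing Bound

With known parameters, a ceiling $\alpha^\intercal\Sigma_u^{-1}\alpha\le\bar S^2$ gives the Chamberlain–Rothschild bound $\sum_i\alpha_i^2/\sigma_i^2\le\bar S^2\lambda_{\max}(R)$. Under learning it takes the following form.

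**Corollary 2.** *Fix $\bar S>0$. Suppose Assumption 1 holds and every feasible strategy satisfies $S(w)\le\bar S+o_{\mathrm P}(1)$. Then*

$$
\sum_{i=1}^N\frac{\alpha_i^2}{\sigma_i^2}\le\big(\bar S+o_{\mathrm P}(1)\big)\sqrt{\frac{\operatorname{tr}(R^2)}T},\qquad \bar m-m\le\big(\bar S^2+o(1)\big)\frac TN. \tag{8}
$$

*For every spectrum $\Lambda$, there is a prior such that the randomly oriented economy respects the ceiling $\bar S$ and the first bound holds with equality.*

The first inequality limits the size of pricing errors, and correlation relaxes it. The second limits their distance from Gaussianity, and it does not involve $R$.

### 2.7 Alternative Strategies and the Value of Covariance Information

DNX's algorithm targets the posterior-mean strategy $\widetilde w=(\kappa\sqrt T)^{-1}\mathbb M_\beta D^{-1}\psi(z)$. Here $z=\sqrt TD^{-1}(\alpha+\bar u)$, $\bar u$ is the sample mean of $u_t$, and $\psi$ acts entrywise.

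**Proposition 2.** *In a randomly oriented economy, up to errors $o_{\mathrm P}(1+S_\chi^2)$,*

$$
\kappa\,\widetilde w^\intercal\alpha=\frac NTq,\qquad \kappa^2\,\widetilde w^\intercal\Sigma_u\widetilde w=\frac NT(q+\chi m^2).
$$

*If $\chi\to\infty$, there are priors for which $S_\chi\to\infty$, while $S(\widetilde w)\to0$ and $U(\widetilde w)\to-\infty$ in probability.*

A modest out-of-sample Sharpe ratio for the posterior-mean portfolio therefore does not, by itself, rule out feasible near-arbitrage. Our last result attributes the whole gap between $S_0$ and $S_\chi$ to ignorance of the correlations.

**Proposition 3.** *Suppose arbitrageurs know $G$, $\gamma$, the factor realizations, and $\Sigma_u$.*

*(a) Under Assumption 1, they have a strategy with $S(w)_+\ge S_0-o_{\mathrm P}(1+S_0)$.*

*(b) There are randomly oriented economies with constant $L$ in which $S_\chi\to0$, yet they can attain $S(w)\to\infty$ in probability.*

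## 3 Conclusion

When assets far outnumber observations, unknown residual correlation enters the statistical limit of arbitrage through one estimable number, $\operatorname{tr}(R^2)$. Together with the prior on alphas, this number determines the attainable Sharpe ratio and the correction that optimal portfolios apply to posterior means. It also determines how large pricing errors can be in the absence of feasible near-arbitrage.

Like DNX's optimality theory, our results assume Gaussian residuals, observed exposures, and $\sqrt N\ll T\ll N$. They do not cover omitted pervasive factors or samples with $T$ proportional to $N$. In those cases generic eigenvectors become partly learnable, and we expect more of the spectrum to matter.

## References

Amit, Y. (1996). Convergence properties of the Gibbs sampler for perturbations of Gaussians. *Annals of Statistics 24*, 122–140.

Bickel, P. J. and E. Levina (2004). Some theory for Fisher's linear discriminant function, "naive Bayes," and some alternatives when there are many more variables than observations. *Bernoulli 10*, 989–1010.

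Cesa-Bianchi, N. and G. Lugosi (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Chamberlain, G. and M. Rothschild (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica 51*, 1281–1304.

Chang, J., Y. Ding, Z. Shi, and B. Zhang (2026). Zero variance portfolio. arXiv:2602.19462.

Chen, J., N. Deb, and N. Ignatiadis (2026). Normal approximations in nonparametric empirical Bayes. arXiv:2605.31599.

Chen, W.-K., N. Dafnis, and G. Paouris (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics 280*, 643–689.

Chen, Z., B. Kelly, and S. Malamud (2025). Limits to (machine) learning. arXiv:2512.12735.

Da, R., S. Nagel, and D. Xiu (2024). The statistical limit of arbitrage. NBER Working Paper 33070.

Dawid, A. P. (1977). Spherical matrix distributions and a multivariate model. *Journal of the Royal Statistical Society B 39*, 254–261.

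Didisheim, A., S. Ke, B. Kelly, and S. Malamud (2023). Complexity in factor pricing models. Working paper.

Dobriban, E. and S. Wager (2018). High-dimensional asymptotics of prediction: Ridge regression and classification. *Annals of Statistics 46*, 247–279.

Efron, B. (2010). Correlated z-values and the accuracy of large-scale statistical estimates. *Journal of the American Statistical Association 105*, 1042–1055.

Fan, J., Y. Liao, and M. Mincheva (2013). Large covariance estimation by thresholding principal orthogonal complements. *Journal of the Royal Statistical Society B 75*, 603–680.

Freund, Y. and R. E. Schapire (1999). Adaptive game playing using multiplicative weights. *Games and Economic Behavior 29*, 79–103.

Hall, P. and J. Jin (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *Annals of Statistics 38*, 1686–1732.

Han, Q. and C.-H. Zhang (2026). Empirical Bayes for correlated Gaussian sequence model. arXiv:2607.03596.

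Jiang, W. and C.-H. Zhang (2009). General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics 37*, 1647–1684.

Kan, R. and G. Zhou (2007). Optimal portfolio choice with parameter uncertainty. *Journal of Financial and Quantitative Analysis 42*, 621–656.

Lam, C. (2016). Nonparametric eigenvalue-regularized precision or covariance matrix estimator. *Annals of Statistics 44*, 928–953.

Ledoit, O. and M. Wolf (2017). Nonlinear shrinkage of the covariance matrix for portfolio selection: Markowitz meets Goldilocks. *Review of Financial Studies 30*, 4349–4388.

Lu, Y., Y. Yang, and T. Zhang (2024). Double descent in portfolio optimization: Dance between theoretical Sharpe ratio and estimation accuracy. arXiv:2411.18830.

Ma, J. and L. Ping (2017). Orthogonal AMP. *IEEE Access 5*, 2020–2033.

Pav, S. E. (2014). Bounds on portfolio quality. arXiv:1409.5936.

Robbins, H. (1956). An empirical Bayes approach to statistics. *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability 1*, 157–163.

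Ross, S. A. (1976). The arbitrage theory of capital asset pricing. *Journal of Economic Theory 13*, 341–360.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhang, C.-H. (1997). Empirical Bayes and compound estimation of normal means. *Statistica Sinica 7*, 181–193.

## Appendix A Mathematical Proofs

We write $X\preceq Y$ if $|X|=O_{\mathrm P}((L\log N)^CY)$ for an absolute constant $C$. Only finitely many exponents $C$ occur, and $c_0$ is chosen so that $(L\log N)^C=o(N^{d/8})$ for each of them. "With high probability" means with probability approaching one. We use the Hoeffding and Bernstein inequalities and concentration on the sphere as in Vershynin (2018).

Let $H=T+Nq$. Proposition 1 and its proof, together with $1+\chi\le L$ and Assumption 1, give

$$
m^2\le q,\quad \nu^2\le(1+\nu)q,\quad H\le L(T+NJ),\quad H\preceq N,\quad \sqrt N\le\sqrt{NH/T}\le N^{-d}H. \tag{A.1}
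$$

In particular, any quantity that is $\preceq N^{-d/4}H$ is $o_{\mathrm P}(T+NJ)$.

### A.1 Proof of Proposition 1

Since $\psi'(z)=\mathrm{Var}(\theta|z)$, Stein's identity gives $\mathrm E(\xi\psi)=m$. Hence $m^2\le q$ and $\mathrm E(\xi f)=a$. From $\mathrm E(\xi|z)=z-\psi$ and $\chi a=\tau m/(1-\tau m)$ we obtain $f=\mathrm E(\theta-\chi a\xi|z)$.

It follows that $\mathrm E(\theta h)=\mathrm E(fh)+\chi a\,\mathrm E(\xi h)$ for every $h$. The objective in (6) therefore equals

$$
\mathrm Ef^2+\chi a^2-\mathrm E(h-f)^2-\chi(\mathrm E\xi h-a)^2 .
$$

Also $\mathrm Ef^2+\chi a^2=\mathrm E(\theta f)=(q-\tau m\nu)/(1-\tau m)=J$, which proves (6).

Taking $h=\psi/(1+\chi)$ gives $J\ge q/(1+\chi)$, and $J\le q$ is clear from (3). Equation (7) follows by adding and subtracting $\bar m/(1-\tau\bar m)$. Finally, $m\le\bar m$ is equivalent to $\nu^2\le(1+\nu)q$. ∎

### A.2 Proof of Theorem 1

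By (2), it suffices to bound $S(w)$. We condition on the factor realizations, which are independent of everything else.

Let $\Omega=O\Lambda O^\intercal$, $x=D_0w$, and $\theta_i^\sigma=\Omega_{ii}^{1/2}\theta_i$. After an orthogonal transformation in time, the data become

$$
X=(\theta^\sigma+\Xi_1,\Xi_2,\dots,\Xi_T),\qquad \Xi=O\Lambda^{1/2}W,
$$

where $W$ is an independent $N\times T$ standard Gaussian matrix. The vector $x$ is a function of $X$, and $S(w)=x^\intercal\theta^\sigma/\sqrt{Tx^\intercal\Omega x}$.

**Step 1: A change of measure.** Let $\mathrm P_0$ be the law of $(O,\theta,X)$ when $\theta$ replaces $\theta^\sigma$ in $X$. We have $\mathrm E(\Omega_{ii}-1)^2=2\chi/(N+2)$, so $\mathrm E\|\theta^\sigma-\theta\|^2\le2L^2$. Replacing $\theta^\sigma$ by $\theta$ in the numerator of $S(w)$ thus changes $S(w)$ by $O_{\mathrm P}(\sqrt{L^3/T})=o_{\mathrm P}(1)$. Moreover,

$$
\mathrm{KL}(\mathrm P\|\mathrm P_0)=\tfrac12\mathrm E(\theta^\sigma-\theta)^\intercal\Omega^{-1}(\theta^\sigma-\theta)\le L^3 .
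$$

Hence $\mathrm P(\mathcal E)\le(L^3+\log2)/\log(1/\mathrm P_0(\mathcal E))$ for every event $\mathcal E$.

Put $t_N=N^{d/4}$. Say that a statement holds *overwhelmingly* if it fails with $\mathrm P_0$-probability $O(Ne^{-t_N})$. Since $L^3=o(t_N)$, it suffices to show that, overwhelmingly,

$$
x^\intercal\theta\le(1+o(1))\big(\sqrt{NJ}+o(\sqrt T)\big)\sqrt{x^\intercal\Omega x}. \tag{A.2}
$$

From now on we work under $\mathrm P_0$. All $o(\cdot)$ bounds are deterministic and do not depend on the strategy.

**Step 2: Moving the correlation from assets to time.** Write $W=V(W^\intercal W)^{1/2}$. The frame $V$ is uniformly distributed and independent of $W^\intercal W$. Let $\Gamma=V^\intercal\Lambda V$, and let $W'$ be an independent copy of $W$. We claim that

$$
\Xi\overset d=W'\Gamma^{1/2}. \tag{A.3}
$$

Both laws are invariant under left and right multiplication by orthogonal matrices. Such a law is determined by the law of the singular values (see Dawid, 1977). The squared singular values of the two sides are the eigenvalues of $\Gamma W^\intercal W$ and of $\Gamma W'^\intercal W'$. These two matrices have the same law, which proves (A.3).

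On an enlarged space we may therefore attach to $\Xi$ a matrix, again called $\Gamma$, given which the rows of $\Xi$ are i.i.d. $\mathcal N(0,\Gamma)$. The vector $\theta$ remains independent of $(O,\Xi,\Gamma)$. Regressing the first column on the others gives

$$
\Xi_1=\Xi_{-1}\varrho+\eta\zeta .
$$

Here $\varrho$ and $\eta>0$ are functions of $\Gamma$, and $\zeta\sim\mathcal N(0,\mathbb I_N)$ is independent of $(\Gamma,\Xi_{-1},\theta)$. The data are measurable with respect to

$$
\mathcal H=\sigma(\Gamma,\Xi_{-1},\theta+\eta\zeta).
$$

Given $\mathcal H$, the pairs $(\theta_i,\zeta_i)$ are independent across assets.

To control $\eta$, note that $\eta^2\|\mathbb M_{\Xi_{-1}}\zeta\|^2=\|\Xi_1\|^2-\|\mathbb P_{\Xi_{-1}}\Xi_1\|^2$. Given $O$, the column $\Xi_1\sim\mathcal N(0,\Omega)$ is independent of $\Xi_{-1}$. By Bernstein's inequality and $\sqrt{Nt_N}\le T$, the three squared norms are overwhelmingly $N+O(T)$, $N+O(LT)$, and $O(LT)$. Thus, overwhelmingly,

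$$
|\eta-1|\le CLT/N. \tag{A.4}
$$

**Step 3: Risk.** Bernstein's inequality and a $1/4$-net of the unit sphere of $\mathbb R^T$ give, overwhelmingly,

$$
\|W^\intercal\Lambda^kW-\operatorname{tr}(\Lambda^k)\mathbb I\|\le CL^k\sqrt{NT},\qquad k=1,2.
$$

Now $\Xi^\intercal\Xi=W^\intercal\Lambda W$ and $\Xi^\intercal\Omega\Xi=W^\intercal\Lambda^2W$. So $x_1=\mathbb P_\Xi x$ satisfies $x_1^\intercal\Omega x_1=(1+\chi+o(1))\|x_1\|^2$.

Given $(\Xi,\theta)$, the vector $x$ is fixed, and the law of $\Omega$ is invariant under conjugation by orthogonal maps that fix the columns of $\Xi$. In computing the law of $x^\intercal\Omega x$, we may therefore replace $x-x_1$ by $\|x-x_1\|\omega$. Here $\omega$ is uniform on the unit sphere orthogonal to $\Xi$ and conditionally independent of $\Omega$.

The function $\omega^\intercal\Omega\omega$ is $2L$-Lipschitz, with mean $\operatorname{tr}(\Omega\mathbb M_\Xi)/(N-T)=1+O(LT/N)$. The function $x_1^\intercal\Omega\omega$ is $L\|x_1\|$-Lipschitz, with mean zero. Concentration on the sphere gives, overwhelmingly,

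$$
x^\intercal\Omega x=(1+o(1))\|x\|^2+\chi\|x_1\|^2 .
$$

The vector $\zeta$ lies in the span of $\Xi$, and $\|\zeta\|^2=(1+o(1))N$ overwhelmingly. Hence

$$
x^\intercal\Omega x\ge(1-o(1))\Big(\|x\|^2+\frac\chi N(x^\intercal\zeta)^2\Big). \tag{A.5}
$$

**Step 4: Return.** Let $f_i^\eta=\mathrm E(\theta_i-\chi a\zeta_i|\mathcal H)$, and note that $\chi a\le m/(1-m)\le\nu\le L$. We work on the event (A.4), which depends only on $\Gamma$.

Given $\mathcal H$, the variables $\theta_i-\chi a\zeta_i$ are independent. Each is an affine function of $\theta_i$ with range of length at most $CLb$. Hoeffding's inequality gives, overwhelmingly,

$$
x^\intercal(\theta-\chi a\zeta-f^\eta)\le CLb\sqrt{t_N}\,\|x\|=o(\sqrt T)\|x\| .
$$

Given $\Gamma$, the $f_i^\eta$ are i.i.d. Also $|f_i^\eta|\le CLb$ whenever $|\zeta_i|\le b$, which holds overwhelmingly for all $i$. We apply Bernstein's inequality to $(f_i^\eta)^21_{\{|\zeta_i|\le b\}}$, and then Lemma B1 and (A.4). Overwhelmingly,

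$$
\|f^\eta\|\le\sqrt{N\mathrm Ef^2}+CL^2T/\sqrt N+CLb\sqrt{t_N}=\sqrt{N\mathrm Ef^2}+o(\sqrt T).
$$

Combining the last two displays with the Cauchy–Schwarz inequality,

$$
x^\intercal\theta\le\Big(\sqrt{N(\mathrm Ef^2+\chi a^2)}+o(\sqrt T)\Big)\Big(\|x\|^2+\frac\chi N(x^\intercal\zeta)^2\Big)^{1/2}.
$$

Together with (6) and (A.5), this proves (A.2). ∎

### A.3 Proof of Theorem 2

Write $z=\theta+\xi$ with $\xi=\sqrt TD^{-1}\bar u\sim\mathcal N(0,R)$, and let $\psi$ also denote the vector $(\psi(z_i))$. Then $y_0=\mathbb M_\beta Dz$. The vectors $y_1,\dots,y_{T-1}$ are i.i.d. $\mathcal N(0,\mathbb M_\beta\Sigma_u\mathbb M_\beta)$ and independent of $(\theta,\xi)$. The matrices $B$ and $A=D\mathbb M_\beta\widehat D^{-1}$ are therefore independent of $(\theta,\xi)$.

With $x=A\widehat x$,

$$
\kappa T\,U(\widehat w)=x^\intercal\theta-\tfrac12x^\intercal Rx. \tag{A.6}
$$

Markov's inequality gives $\|\theta\|,\|z\|\preceq\sqrt N$ and $\|\psi\|\preceq\sqrt H$. Lemmas B3 and B5 give $\|A\|,\|B\|\preceq1$.

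**Step 1: An oracle portfolio.** Define

$$
g=\frac{\psi-mz}{1-\tau m},\qquad x^\circ=az+Bg .
$$

Then $f(z_i)=az_i+g_i$ and $\mathrm Eg_i=\mathrm E(\xi_ig_i)=0$. Also $\mu:=\mathrm E(\theta_ig_i)=(1+\nu)(\bar m-m)/(1-\tau m)\ge0$. Since $1-\tau m\ge1/L$, (A.1) gives $\mu\preceq q$ and $\mathrm Eg_i^2\preceq q$.

We have $\mathrm Ezz^\intercal=\nu\mathbb I+R$. Because $\mathrm E(g_i\xi_j)=R_{ij}\mathrm E(g_i\xi_i)=0$, we also have $\mathrm Egz^\intercal=\mathrm Eg\theta^\intercal=\mu\mathbb I$. Therefore

$$
\begin{aligned}
\mathrm E(\theta^\intercal x^\circ|B)&=Na\nu+\mu\operatorname{tr}B,\\
\mathrm E(x^{\circ\intercal}Rx^\circ|B)&=Na^2(\nu+1+\chi)+2a\mu\operatorname{tr}(RB)+\operatorname{tr}(RB\,\mathrm E[gg^\intercal]\,B).
\end{aligned}
$$

By Lemma B2(a), $\mathrm Egg^\intercal$ is $\mathrm Eg_1^2$ times a convex combination of the matrices $R^{\circ k}$, $2\le k\le\infty$. Lemma B5 thus controls all three traces, and Lemma B2(b) controls the fluctuations around the two means. Finally, by (6),

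$$
a\nu+\mu=\mathrm E(\theta f)=J,\qquad a^2(\nu+1+\chi)+2a\mu+\mathrm Eg_1^2=\mathrm Ef^2+\chi a^2=J .
$$

We conclude that

$$
(NJ-\theta^\intercal x^\circ)_+ +(x^{\circ\intercal}Rx^\circ-NJ)_+\preceq N^{-d/4}H. \tag{A.7}
$$

**Step 2: The estimated coefficients.** Let $\delta=\widehat\psi-\psi$. Lemma B4 gives $\|\delta\|_1\preceq N^{-d/2}H$ and $\|\delta\|\preceq N^{-d/4}\sqrt H$. By Lemma B3,

$$
\widehat\psi^\intercal(\widehat z-\widehat\psi)-\psi^\intercal(z-\psi)=\delta^\intercal(\widehat z-\widehat\psi)+\psi^\intercal(\widehat z-z-\delta)\preceq N^{-d/4}H .
$$

Lemma B2(b) gives $\psi^\intercal(z-\psi)-Nm\preceq N^{-d}H$. As $H\preceq N$, it follows that $\widehat m-m\preceq N^{-d/4}\sqrt{H/N}$. Lemma B3 also gives $\widehat\tau-\tau\preceq N^{-d}$.

Write $x^\circ=a_1z+a_2B\psi+a_3Bz$ and $\widehat x=\widehat a_1\widehat z+\widehat a_2B\widehat\psi+\widehat a_3B\widehat z$. Since $m\le\sqrt{H/N}$, for $j=1,3$ we have

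$$
a_j,\widehat a_j\preceq\sqrt{H/N},\qquad \widehat a_j-a_j\preceq N^{-d/4}\sqrt{H/N}.
$$

Similarly, $a_2,\widehat a_2\preceq1$ and $\widehat a_2-a_2\preceq N^{-d/4}$. In particular, $\|x^\circ\|\preceq\sqrt H$.

**Step 3: Comparison with the oracle.** Let $x'=\widehat a_1z+\widehat a_2B\psi+\widehat a_3Bz$. Then $x-x^\circ=\Delta_1+\Delta_2+\Delta_3$, where

$$
\Delta_1=x'-x^\circ,\qquad \Delta_2=\widehat a_2AB\delta,\qquad \Delta_3=(A-\mathbb I)x'+A(\widehat a_1\mathbb I+\widehat a_3B)(\widehat z-z).
$$

We claim that

$$
\|\Delta_j\|\preceq N^{-d/4}\sqrt H,\qquad \theta^\intercal\Delta_j\preceq N^{-d/4}H,\qquad j=1,2,3. \tag{A.8}
$$

The second bound does not follow from the first, because $\|\theta\|^2$ can be much larger than $H$.

For $\Delta_1$, the norm bound follows from Step 2. Lemma B2(b) and (A.1) give

$$
\theta^\intercal z,\ \theta^\intercal Bz\preceq N\nu+H\preceq\sqrt{NH},\qquad \theta^\intercal B\psi\preceq H,
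$$

and these yield the second bound.

For $\Delta_2$, the norm bound is immediate. By Lemma B2(c),

$$
|\theta^\intercal AB\delta|\le\|BA^\intercal\psi\|\,\|\delta\|+\|BA^\intercal(\theta-\psi)\|_\infty\|\delta\|_1\preceq N^{-d/4}H .
$$

For $\Delta_3$, Lemmas B2(b) and B3 give $\|\Delta_3\|\preceq\sqrt{H/T}$. Hence $\theta^\intercal\Delta_3\preceq\sqrt{NH/T}\le N^{-d}H$.

This proves (A.8), so (A.7) holds with $x$ in place of $x^\circ$. The utility bound follows from (A.6) and (A.1). The Sharpe ratio bound then follows from (2). ∎

### A.4 Proof of Corollaries 1 and 2

*Proof of Corollary 1.* Concentration on the sphere and polarization give $\max_{i,j}|\Omega_{ij}-\mathbb I_{ij}|\preceq N^{-1/2}$. Thus Assumption 1(b) holds with high probability, and

$$
\max_{i\ne j}|R_{ij}|\preceq N^{-1/2},\qquad \chi(R)-\chi\preceq N^{-1/2}. \tag{A.9}
$$

Since $|\partial J/\partial\chi|=a^2\le q$, replacing $\chi$ by $\chi(R)$ changes $NJ$ by $o_{\mathrm P}(T+NJ)$. Part (a) follows by applying Theorem 2 conditionally on $O$.

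For (b), Theorem 1 provides $\epsilon_N\to0$ such that $\mathrm P(S(w)>S_\chi+\epsilon_N(1+S_\chi))\to0$. By Markov's inequality, we can choose realizations of $O$ for which the conditional probability also vanishes, Assumption 1(b) holds, and $\chi(R)$ obeys (A.9). ∎

*Proof of Corollary 2.* Theorem 2 implies $S_\chi\le\bar S+o(1)$. Both terms in (7) are nonnegative, and the second gives the bound on $\bar m-m$.

Let $s=N\nu/T$ and $s_R=\operatorname{tr}(R^2)/T\to\infty$. The first term in (7) gives $s^2/(s+s_R)\le\bar S^2+o(1)$, so $s\le(\bar S+o(1))\sqrt{s_R}$. The sum $\sum_i\alpha_i^2/\sigma_i^2$ has mean $s$ and variance at most $N^{-2d}s$. This proves (8).

For sharpness, let $\theta_i=\pm\sqrt\nu$ with equal probabilities, where $\nu=\bar S\sqrt{(1+\chi)T/N}$. The first bound in (8) then holds with equality. Here $\psi(z)=\sqrt\nu\tanh(\sqrt\nu z)$, so $q\le\nu^2(1+\nu)$. Therefore

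$$
J=\frac{q-\tau m\nu}{1-\tau m}\le\frac{\nu^2}{1+\chi}+O(\nu^3).
$$

Since $(1+\chi)\nu\to0$, we get $S_\chi\le\bar S+o(1)$, and Theorem 1 applies. ∎

### A.5 Proof of Propositions 2 and 3

We use the notation of Section A.3. Let $Q$ be a fixed matrix with $\|Q\|\preceq1$. By Lemma B2(b), $\|D\mathbb M_\beta D^{-1}Q\psi-Q\psi\|\preceq1$. The projection $\mathbb M_\beta$ is thus negligible in both terms of (A.6).

*Proof of Proposition 2.* We condition on $O$. We have $\mathrm E\theta^\intercal\psi=Nq$. Lemma B2(a), with first Hermite coefficient $\mathrm E(\xi_1\psi_1)=m$, gives

$$
|\mathrm E\psi^\intercal R\psi-N(q+\chi m^2)|\le Nq\,|\chi(R)-\chi|+Nq\,\chi(R)\max_{i\neq j}|R_{ij}| .
$$

The two formulas follow from (A.9) and Lemma B2(b).

Now let $\epsilon=\chi^{1/4}T/N$ and $\theta=\theta'+\theta''$, with independent symmetric summands. Take $|\theta'|=\epsilon^{1/4}$. Take $|\theta''|=\log N$ with probability $\epsilon/\log^2N$, and $\theta''=0$ otherwise.

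Revealing $\theta''$ can only increase $q$, so $q\le(2+o(1))\epsilon$ and $m=\nu-q\sim\sqrt\epsilon$. The rule $h(z)=\log N\cdot\operatorname{sgn}(z)1_{\{|z|>(\log N)/2\}}$ equals $\theta''$ except with probability $O(e^{-\log^2N/10})$. Inserting it in (6) gives $J\ge(1-o(1))\epsilon$.

Hence $S_\chi^2$ and the mean return of $\widetilde w$ are of order $\chi^{1/4}$, while the variance of $\widetilde w$ is of order $\chi^{5/4}$. The remaining claims follow. ∎

*Proof of Proposition 3.* For (a), take $x=R^{-1/2}\psi$. Then $\mathrm Ex^\intercal Rx=Nq$, and $\mathrm E\theta^\intercal x=q\operatorname{tr}R^{-1/2}\ge Nq$ by Jensen's inequality. Lemma B2(b) and (2) complete the argument.

For (b), take an economy without factors, with $N$ even and $T=\lceil N^{2/3}\rceil$. Let $\theta_i=\pm\mu$ with probability $\rho/2$ each, and $\theta_i=0$ otherwise, where $\rho=N^{-1/4}$ and $\mu^2=(\log N)/12$. The density of $z$ is at least $1-\rho$ times the standard normal density, which gives $q\le\rho^2\mu^2e^{\mu^2}$ for large $N$. Hence $S_\chi^2\le Nq/T\to0$.

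Let half the entries of $\Lambda$ equal $1/400$ and the rest equal $2-1/400$. By concentration on the sphere, $\min_i(R^{-1})_{ii}\ge100$ with high probability. Following Hall and Jin (2010), set $\check z_i=(R^{-1}z)_i/(R^{-1})_{ii}$.

Given $O$, the error $\check z_i-\theta_i$ is independent of $\theta_i$. It is the sum of a Gaussian variable with variance at most $1/100$ and a centered variable with variance $O(\rho\mu^2)$. Each exceeds $\mu/4$ in absolute value with probability $O(\rho)$.

So $x_i=\operatorname{sgn}(\check z_i)1_{\{|\check z_i|>\mu/2\}}$ equals $\theta_i/\mu$ except with probability $O(\rho)$, given $\theta_i$. It follows that $\|x\|^2=O_{\mathrm P}(N\rho)$ and $x^\intercal\theta=(1+o_{\mathrm P}(1))N\rho\mu$. The Sharpe ratio of $D^{-1}x$ is thus at least of order $\mu\sqrt{N\rho/T}\to\infty$. ∎

## Appendix B Lemmas Supporting Appendix A

**Lemma B1.** *In the scalar experiment, let $f^\eta=\mathrm E(\theta-c\xi\,|\,\theta+\eta\xi)$, with $c\ge0$ and $\eta\in[1/2,2]$. Then $\|f^\eta-f^1\|_{L^2}\le C(1+c)|\eta-1|$ for an absolute constant $C$.*

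*Proof.* Put $\xi'=\xi+(\theta-\theta')/\eta$, and let $\langle\cdot\rangle$ average over $\theta'$ with weights proportional to $e^{-\xi'^2/2}G(d\theta')$. Then $\mathrm E(\xi|\theta+\eta\xi)=\langle\xi'\rangle$. Differentiating with $(\theta,\xi)$ held fixed,

$$
\eta\,\partial_\eta\langle\xi'\rangle=\xi-\langle\xi'\rangle+\langle\xi'^2(\xi'-\xi)\rangle-\langle\xi'\rangle\langle\xi'(\xi'-\xi)\rangle .
$$

As a posterior draw of the noise, $\xi'$ is unconditionally standard normal. By the Jensen and Hölder inequalities, the right side has $L^2$ norm at most $C$. The claim follows from $f^\eta=\theta+\eta\xi-(\eta+c)\langle\xi'\rangle$. ∎

The remaining lemmas use Assumption 1 and the notation of Section A.3. We set $R^{\circ\infty}=\mathbb I$.

**Lemma B2.** *(a) Let $h_i=h(\theta_i,\xi_i)$ have mean zero and finite variance. Then $\mathrm Ehh^\intercal=\sum_{1\le k\le\infty}c_kR^{\circ k}$, where $c_k\ge0$, $\sum_kc_k=\mathrm Eh_1^2$, and $c_1=(\mathrm E\xi_1h_1)^2$. Consequently, $\|\mathrm Ehh^\intercal\|\le L\,\mathrm Eh_1^2$.*

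*Now let $Q$ be a matrix independent of $(\theta,\xi)$ with $\|Q\|\preceq1$, and let $h,\tilde h\in\{\theta,z,\psi\}$. Then:*

*(b) $h^\intercal Q\tilde h-\mathrm E(h^\intercal Q\tilde h|Q)\preceq N^{-d}H$ and $\|\mathbb P_\beta Qh\|\preceq1$.*

*(c) $\|Q(\theta-\psi)\|_\infty\preceq1$.*

*Proof.* (a) For finite $k$, let $c_k$ be the squared $k$th coefficient of $\mathrm E(h_1|\xi_1)$ in the orthonormal Hermite basis. Mehler's formula gives $\mathrm Eh_ih_j=\sum_{k<\infty}c_kR_{ij}^k$ for $i\ne j$. Let $c_\infty$ be the remaining variance. The Schur product theorem gives $\|R^{\circ k}\|\le L$.

(b) The second claim follows from (a), because $\mathbb P_\beta$ has rank $K$.

For the first, we use a Gaussian Efron–Stein inequality (see Amit, 1996). Write $\xi=R^{1/2}\zeta$, and let $n_i$ be the $i$th column of $R^{-1/2}$ scaled to unit length. Conditioning on $\xi_{-i}$ amounts to conditioning on $(\mathbb I-n_in_i^\intercal)\zeta$. On the $k$th Wiener chaos, this conditional expectation acts as $(\mathbb I-n_in_i^\intercal)^{\otimes k}$. For $k\ge1$,

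$$
\sum_i\big[\mathbb I-(\mathbb I-n_in_i^\intercal)^{\otimes k}\big]\ge\Big(\sum_in_in_i^\intercal\Big)\otimes\mathbb I\ge L^{-2}\,\mathbb I .
$$

Hence $\mathrm{Var}\,F(\xi)\le L^2\sum_i\mathrm E\,\mathrm{Var}(F|\xi_{-i})$. Combining this with the usual Efron–Stein inequality for $\theta$ gives

$$
\mathrm{Var}\,F(\theta,\xi)\le L^2\sum_i\mathrm E(F-F^{(i)})^2, \tag{B.1}
$$

where $F^{(i)}$ resamples $(\theta_i,\xi_i)$ from its conditional law. Resampling preserves the joint distribution.

Write $\|\cdot\|_4$ for the $L^4$ norm, and let $Z=c^\intercal h$ for a fixed vector $c$. Inequality (B.1) gives $\mathrm{Var}(Z^2)\le16L^2\|c\|^2\|h_1\|_4^2\|Z\|_4^2$. Together with (a), this yields $\|Z\|_4^2\le17L^2\|c\|^2\|h_1\|_4^2$. For $F=h^\intercal Q\tilde h$,

$$
F-F^{(i)}=(h_i-h_i^{(i)})(Q\tilde h)_i+(\tilde h_i-\tilde h_i^{(i)})(Q^\intercal h^{(i)})_i .
$$

A second application of (B.1) gives $\mathrm{Var}(F|Q)\le CL^4N\|Q\|^2\|h_1\|_4^2\|\tilde h_1\|_4^2$.

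Finally, $\mathrm E\psi_1^4\le b^2q$ and $z_1-\psi_1=\mathrm E(\xi_1|z_1)$. So $\theta_1$, $z_1$, and $\psi_1$ all have fourth moments at most $C(1+b^2q)$. The claim follows from $N(1+b^2q)\le N^{-2d}H^2$.

(c) Chen, Dafnis, and Paouris (2015, Theorem 1) prove the following inequality, which Han and Zhang (2026) also use. If $\xi\sim\mathcal N(0,R)$ has unit variances and $\|R\|\le L$, then all nonnegative measurable functions $h_i$ satisfy

$$
\mathrm E\prod_ih_i(\xi_i)\le\prod_i\big(\mathrm Eh_i(\xi_i)^L\big)^{1/L}.
$$

Since $\theta_i-\psi_i=\mathrm E(\xi_i|z_i)-\xi_i$, we have $\mathrm Ee^{s(\theta_i-\psi_i)}\le e^{2s^2}$ for all real $s$. Integrating out $\theta$, and then using the displayed inequality and Jensen's inequality, we get $\mathrm Ee^{c^\intercal(\theta-\psi)}\le e^{2L\|c\|^2}$. A union bound over the rows of $Q$ finishes the proof. ∎

**Lemma B3.** *Let $e_i=\widehat\sigma_i^2/\sigma_i^2-1$. Then:*

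*(a) $\|e\|_\infty\preceq T^{-1/2}$, $\max_{i,j}|\widehat R_{ij}-R_{ij}|\preceq T^{-1/2}$, and $\|\mathrm Eee^\intercal\|\preceq1$.*

*(b) $\max_i|\widehat z_i-z_i+e_iz_i/2|/(1+|z_i|)\preceq N^{-1/2}$. Consequently, $\max_i|\widehat z_i-z_i|/(1+|z_i|)\preceq T^{-1/2}$ and $\|\widehat z-z\|\preceq\sqrt{N/T}$.*

*(c) Uniformly over vectors $y$, $\|(A-\mathbb I)y\|\preceq T^{-1/2}\|y\|+\|\mathbb P_\beta D^{-1}y\|$.*

*(d) $\widehat\chi-\chi\preceq N^{-d}$.*

*Proof.* We have $\max_i(\mathbb P_\beta)_{ii}\le KL^3/N$. So the entries of $\Sigma'=\mathbb M_\beta\Sigma_u\mathbb M_\beta$ differ from those of $\Sigma_u$ by $\preceq N^{-1/2}$, uniformly. Bernstein's inequality gives the first two bounds in (a). Also $\|\mathrm Ee\|\preceq1$ and $\mathrm{Cov}(e)=2(D^{-1}\Sigma'D^{-1})^{\circ2}/\lfloor T/2\rfloor$, which gives the third.

For (b), write $\widehat z_i=(1+e_i)^{-1/2}(z_i-\sigma_i^{-1}(\mathbb P_\beta Dz)_i)$. By Lemma B2(b),

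$$
\|\mathbb P_\beta Dz\|_\infty\le\max_i(\mathbb P_\beta)_{ii}^{1/2}\,\|\mathbb P_\beta Dz\|\preceq N^{-1/2}.
$$

Now expand in $e_i$ and use $1/T\le N^{-1/2}$.

Part (c) follows from $A-\mathbb I=D\mathbb M_\beta(\widehat D^{-1}-D^{-1})-D\mathbb P_\beta D^{-1}$.

For (d), condition on $\widehat z$ and $\widehat D$. The average in Step S1 equals $(A\widehat z)^\intercal R(A\widehat z)$ times a normalized chi-squared variable, which is $1+O_{\mathrm P}(T^{-1/2})$. By (b) and (c), $\|A\widehat z-z\|\preceq\sqrt{N/T}$. Before taking the positive part, $N\widehat\chi$ thus differs from $z^\intercal(R-\mathbb I)z$ by $\preceq N/\sqrt T$. This quadratic form has mean $N\chi$, and Lemma B2(b) bounds its fluctuation by $\preceq N^{1-d}$. ∎

**Lemma B4.** *$\|\widehat\psi-\psi\|_\infty\preceq1$ and $\|\widehat\psi-\psi\|_1\preceq N^{-d/2}H$.*

*Proof.* Let $p$ be the density of $z_1$ and $\ell=p'/p$. Tweedie's formula reads $\psi(y)=y+\ell(y)$. The variable $\ell(z_i)=-\mathrm E(\xi_i|z_i)$ is 1-sub-Gaussian, so $\max_i|\ell(z_i)|\le\lambda$ with high probability. Since $\|z\|_\infty\preceq\sqrt T$, Lemma B3(b) gives the first claim.

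*The density estimate.* Let $\varphi$ be the characteristic function of $z_1$, and let $\widehat\varphi$ be the empirical characteristic function of the $\widehat z_j$. By Lemma B3(b), uniformly over $|s|\le\lambda$,

$$
\widehat\varphi(s)-\frac1N\sum_j\exp(\mathrm isz_j)+\frac{\mathrm is}{2N}\sum_je_jz_j\exp(\mathrm isz_j)\preceq N^{-1/2}.
$$

The first average has mean $\varphi(s)$ and variance at most $2L/N$, by Lemma B2(a). The last term has second moment $\preceq1/N$, because $e$ is independent of $z$ and $\|\mathrm Eee^\intercal\|\preceq1$. Hence $\int_{-\lambda}^\lambda|\widehat\varphi-\varphi|\preceq N^{-1/2}$. Fourier inversion and $|\varphi(s)|\le e^{-s^2/2}$ give

$$
\Delta:=\|\widehat p-p\|_\infty+\|\widehat p'-p'\|_\infty\preceq N^{-1/2}.
$$

*Exceptional assets.* Let $M=N^{d/2}$. If $|z_i|>M$, then $|\psi_i|\ge M/2$. So there are at most $4\|\psi\|^2/M^2\preceq N^{-d}H$ such assets. Next,

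$$
\mathrm E\sum_i1_{\{|z_i|\le M\}}/p(z_i)=2MN. \tag{B.2}
$$

The number of assets with $|z_i|\le M$ and $p(z_i)\le4\Delta+1/N$ is therefore $\preceq M\sqrt N\le N^{-d/2}H$. By the first claim, these two groups contribute $\preceq N^{-d/2}H$ to the $\ell_1$ norm.

*The remaining assets.* By Lemma B3(b), there is a deterministic $\iota\preceq M/\sqrt T$ such that, with high probability, all remaining assets satisfy $|\widehat z_i-z_i|\le\iota$.

Let $\varpi(y)^2=-2\log(\sqrt{2\pi}\,p(y))$, with $\varpi\ge0$. As in Jiang and Zhang (2009), Jensen's inequality applied to $\mathrm E(e^{\xi_1^2/2}|z_1=y)=e^{\varpi(y)^2/2}$ gives $|\ell|\le\varpi$. Since $\varpi\varpi'=-\ell$, the function $\varpi$ is 1-Lipschitz. Thus, for large $N$ and whenever $p(y)>1/N$,

$$
|\ell|\le\lambda\quad\text{and}\quad p\ge p(y)/2\qquad\text{on }[y-\iota,y+\iota]. \tag{B.3}
$$

For the remaining assets it follows that $\widehat p(\widehat z_i)\ge p(z_i)/4$. As $\psi$ is nondecreasing,

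$$
|\widehat\psi_i-\psi_i|\le\frac{4(1+\lambda)\Delta}{p(z_i)}+\big[\psi(z_i+\iota)-\psi(z_i-\iota)\big].
$$

By (B.2), the first terms sum to $\preceq M\sqrt N$. By (B.3) and $\int\psi'p=m$, the bracket has expectation at most $4\iota m$ on $\{p(z_i)>1/N\}$. The brackets thus sum to $\preceq N\iota m\preceq M\sqrt{NH/T}\le N^{-d/2}H$. ∎

**Lemma B5.** *We have $\|B\|\preceq1$ and*

$$
(N-\operatorname{tr}B)_+ +(\operatorname{tr}(RB)-N)_+ +\sup_{2\le k\le\infty}\big(\operatorname{tr}(RBR^{\circ k}B)-N\big)_+\preceq N^{1-d/4}.
$$

*If $\max_{i\ne j}|R_{ij}|\le N^{-d/4}$, the same holds for $B=\mathbb I$.*

*Proof.* The last statement follows from $\operatorname{tr}(RR^{\circ k})\le N+N\chi\max_{i\ne j}|R_{ij}|$.

Condition on the first half of the sample, and let $R'=\widehat D^{-1}(\Sigma'+\mathbb P_\beta)\widehat D^{-1}$, with $\Sigma'=\mathbb M_\beta\Sigma_u\mathbb M_\beta$. This is the conditional mean of each $Y_l$, and $\|R'\|,\|R'^{-1}\|\preceq1$. The difference $R'-R$ is the sum of a matrix with norm $\preceq T^{-1/2}$ and a matrix with bounded rank and norm $\preceq1$. Hence

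$$
\|R'-R\|_{\mathrm F}\preceq\sqrt{N/T},\qquad \operatorname{tr}R'-N\preceq N/\sqrt T. \tag{B.4}
$$

*One round.* Let $Q$ be positive semidefinite and determined before block $l$. By Bernstein's inequality, with probability at least $1-N^{-3}$,

$$
|\operatorname{tr}(Y_lQ)-\operatorname{tr}(R'Q)|\le C\sqrt{\log N}\,T^{-1/4}\operatorname{tr}(R'Q).
$$

Step S3 uses at most $2nN$ such matrices, namely $\phi_i\phi_i^\intercal$ and $B_j\widehat R^{\circ k}B_j$. So with high probability this bound holds for all of them. It follows that $\max_j\|B_j\|\preceq1$ and $0\le F_{jk}\le\bar F$ for some $\bar F\preceq1$.

In round $j$, let $\rho_i=\phi_i^\intercal R'\phi_i$ and $\widehat\rho_i=\phi_i^\intercal Y_{2j-1}\phi_i$. Let $c_i\ge0$ be the eigenvalues of $C_j$. Then $\sum_i\rho_i=\operatorname{tr}R'$ and $\sum_ic_i=N$. Jensen's inequality gives, for some $\epsilon\preceq T^{-1/4}$ common to all rounds,

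$$
\operatorname{tr}B_j=\sum_i\widehat\rho_i^{-1/2}\ge(1-\epsilon)N,\qquad \operatorname{tr}(R'B_j)=\sum_i\rho_i\widehat\rho_i^{-1/2}\le(1+\epsilon)N .
$$

Since $B_j$ and $C_j$ share eigenvectors, also

$$
\operatorname{tr}(R'B_jC_jB_j)=\sum_ic_i\rho_i/\widehat\rho_i\le(1+\epsilon)N .
$$

After enlarging $\epsilon$, this gives $\sum_k\pi_{jk}F_{jk}\le1+\epsilon$.

*Averaging over rounds.* The regret bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) states that, for any array $F_{jk}\in[0,\bar F]$,

$$
\max_k\frac1n\sum_jF_{jk}\le\frac1n\sum_{j,k}\pi_{jk}F_{jk}+\frac{\log N+\bar F^2/8}{\sqrt n}.
$$

The map $B\mapsto\operatorname{tr}(R'B\widehat R^{\circ k}B^\intercal)$ is convex. Therefore $\max_{2\le k\le N}(\operatorname{tr}(R'B\widehat R^{\circ k}B)-N)_+\preceq NT^{-1/4}$. The two linear trace bounds pass to $B$ directly.

*Replacing estimates by true values.* For $i\ne j$ we have $|R_{ij}|\le1-1/L$, and with high probability $|\widehat R_{ij}|\le1-1/(2L)$. Since $k(1-1/(2L))^{k-2}\le CL$, for all $k\ge2$,

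$$
|\widehat R_{ij}^k-R_{ij}^k|\le CL\big(|R_{ij}|+|\widehat R_{ij}-R_{ij}|\big)|\widehat R_{ij}-R_{ij}| .
$$

By Lemma B3(a), $\sup_{k\geq2}\|\widehat R^{\circ k}-R^{\circ k}\|_{\mathrm F}^2\preceq N/T+N^2/T^2\preceq N^{1-2d}$.

We now apply $|\operatorname{tr}(QQ')|\le\sqrt N\|Q\|\|Q'\|_{\mathrm F}$ twice. It first allows us to replace $\widehat R^{\circ k}$ by $R^{\circ k}$, and then, by (B.4), to replace $R'$ by $R$. The total error is $\preceq N^{1-d}$. For $N<k\le\infty$, we have $\|R^{\circ k}-R^{\circ N}\|_{\mathrm F}\le2N(1-1/L)^N$, which is negligible. Since $T^{-1/4}\le N^{-d/4}$, the lemma follows. ∎
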